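# A SHORT PROOF OF THE LINEAR PROGRAMMING FORMULATION OF TIME-CONSISTENT AVaR

Claude

*Autonomous unpublished manuscript*

**Abstract.** Densing showed that, on a finite probability space and for a finite horizon, the recursive extension of average value-at-risk (AVaR) to value processes is the optimal value of a stochastic linear program. We prove this with one chain of inequalities and one transfer of probability mass. An optimal solution is read off from the worst-case transition probabilities: the threshold at a node is the largest successor value to which they give positive weight. The proof needs no quantile, no explicit optimal density, and no duality theorem. A separate section extends the argument to bounded processes on arbitrary probability spaces.

**Key words.** average value-at-risk, time consistency, multistage stochastic linear programming, exchange argument

**AMS subject classifications.** 90C15, 90C05

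## 1. Introduction.

Consider a financial value that evolves randomly over finitely many periods. Its risk can be assessed backward in time: in each state, take the smaller of the current value and the conditional AVaR of the next assessment. The result is a time-consistent *risk-adjusted value* in the sense of Artzner et al. [2]. Densing [4, Prop. 4.1] proved that this nonlinear recursion can be replaced by a single stochastic linear program, whose constraints can then be inserted into mean-risk problems. We give a simpler proof of that result.

The proof in [4] starts from a conditional version of the formula of Rockafellar and Uryasev [9]. It takes a conditional quantile, defines an extremal density by cases, evaluates the density in each case, and checks its feasibility. It then passes to a problem with nested maximizations, and from there to the linear program.

The one-period part can be shortened by known means. One can invoke strong linear programming duality at each node, which leaves the work to that theorem. The shortest direct arguments that we know are those of Ang, Sun, and Yao [1, sect. 3.4] and of Herdegen and Munari [6, Prop. 2, Step 1]. The first locates a quantile and mixes the indicators of the two associated tails. The second sorts the outcomes and fills in weights up to a critical index. Like the Neyman–Pearson argument in [5], both first find a threshold and then build a probability measure to fit it, adjusting the mass at the threshold.

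We go from the measure to the threshold. A worst-case transition vector exists by compactness and is feasible by definition, and the threshold is the largest value on its support. This removes the quantile or sorting step, the construction of the measure, the adjustment at the threshold, and the check that the measure is feasible. We also work directly with the constraints of the linear program, so we need neither a one-period duality lemma nor an intermediate optimization problem.

The two ingredients are classical. The transfer of mass is the usual exchange argument for the continuous knapsack problem of Dantzig [3]; in resource allocation, such threshold conditions go by the name of Gibbs' lemma (see [7]). The backward comparison expresses that the risk-adjusted process is the largest process below the value process that is a submartingale under all test probabilities [2, sect. 4.1]; see also [8] for risk-averse Snell envelopes. Our contribution is the short proof obtained by combining them.

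Sections 2 and 3 give the definitions and write the recursion on a scenario tree. Section 4 contains the theorem and its proof, and section 5 the consequence for mean-risk optimization. Section 6 treats infinite probability spaces and is not needed for the theorem as stated in [4].

As in [4], the probability space $(\Omega,\mathcal F,\mathbb P)$ is finite, except in section 6. Relations between random variables hold $\mathbb P$-a.s., a level $\alpha\in(0,1)$ is fixed, and $y^+=\max(y,0)$.

## 2. The risk-adjusted process.

Let $(\mathcal F_t)_{t=0,\dots,T}$ be a filtration with $\mathcal F_0=\{\emptyset,\Omega\}$ and $\mathcal F_T=\mathcal F$.

DEFINITION 2.1 (risk-adjusted process [2, 4]). *Let $\mathcal P$ be a set of probability measures $\mathbb Q\ll\mathbb P$ that contains $\mathbb P$. For a bounded adapted process $(X)=(X_t)_{t=0,\dots,T}$, put*

$$
R_T^{(X)}=X_T,\qquad
R_t^{(X)}=\min\Big(X_t,\ \inf_{\mathbb Q\in\mathcal P}\mathbb E_{\mathbb Q}\big[R_{t+1}^{(X)}\,\big|\,\mathcal F_t\big]\Big),\quad t<T. \tag{2.1}
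$$

On each atom of $\mathcal F_t$, the infimum runs over the measures for which the conditional expectation is defined, namely those that give the atom positive probability. For the set of measures used below, this agrees with the formulation by transition probabilities in [4, Def. 3.3] and with the second line of [4, eq. (4.5)].

## 3. The AVaR-set on a scenario tree.

For $\mathbb Q\ll\mathbb P$, write $D_t=\mathbb E[d\mathbb Q/d\mathbb P\,|\,\mathcal F_t]$.

DEFINITION 3.1 (multiperiod AVaR-set [4, Def. 3.2]). *The set $\mathcal P^\alpha$ consists of the probability measures $\mathbb Q\ll\mathbb P$ with $D_{t+1}\le D_t/\alpha$ for $t=0,\dots,T-1$.*

From now on $\mathcal P=\mathcal P^\alpha$. The nodes at time $t$ are the atoms of $\mathcal F_t$ of positive probability, and nodes at different times are regarded as distinct. For a node $n$ at time $t<T$, let $i$ range over its children, and put

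$$
p_i=\frac{\mathbb P[i]}{\mathbb P[n]},\qquad u_i=\frac{p_i}{\alpha},\qquad
K_n=\Big\{q:\ 0\le q_i\le u_i,\ \sum_i q_i=1\Big\}.
$$

The set $K_n$ is compact and contains $p$.

The vectors in $K_n$ are exactly the transition vectors at $n$ of the measures $\mathbb Q\in\mathcal P^\alpha$ with $\mathbb Q[n]>0$. Indeed, $D_t=\mathbb Q[n]/\mathbb P[n]$ on $n$, so Definition 3.1 gives $\mathbb Q[i]/\mathbb Q[n]\le u_i$. Conversely, for $q\in K_n$, take the density that equals $q_i/p_i$ on each child $i$ and $1$ outside $n$. Then $D_0=\dots=D_t=1$ and $D_{t+1}=\dots=D_T\le1/\alpha$, so the measure lies in $\mathcal P^\alpha$ and has transition vector $q$ at $n$.

Denote the values of $X_t$ and $R_t^{(X)}$ at a node $n$ of time $t$ by $x_n$ and $v_n$. Then (2.1) says that $v_n=x_n$ at terminal nodes, and that at all other nodes

$$
v_n=\min\Big(x_n,\ \min_{q\in K_n}\sum_i q_iv_i\Big). \tag{3.1}
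$$

## 4. The stochastic linear program.

The following is [4, Prop. 4.1], with the attainment of the bound at all times made explicit.

PROPOSITION 4.1. *Let $\Omega$ be finite, let $\alpha\in(0,1)$, and let $(R_t^{(X)})$ be the risk-adjusted process of an adapted process $(X)$ for $\mathcal P=\mathcal P^\alpha$. Consider the problem*

$$
\left.\begin{aligned}
&\max R_0\quad\text{s.t.}\\
&\quad R_t\le X_t, && t=0,\dots,T\\
&\quad R_t\le Q_t-\tfrac1\alpha\,\mathbb E[Z_{t+1}\,|\,\mathcal F_t], && t=0,\dots,T-1\\
&\quad Z_t\ge Q_{t-1}-R_t,\quad Z_t\ge0, && t=1,\dots,T
\end{aligned}\right\} \tag{4.1}
$$

*in $\mathcal F_t$-measurable variables $R_t,Q_t,Z_t$. Every feasible solution satisfies $R_t\le R_t^{(X)}$ for all $t$, and some feasible solution has $R_t=R_t^{(X)}$ for all $t$. In particular, the optimal value is $R_0^{(X)}$.*

*Proof.* Write $r_n,c_n,z_n$ for the node values of $R_t,Q_t,Z_t$. At each nonterminal node $n$, fix a vector $q\in K_n$ that attains the inner minimum in (3.1).

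*Step 1 (upper bound).* Take a feasible solution. At terminal nodes, $r_n\le x_n=v_n$. If $r_i\le v_i$ at all children of a nonterminal node $n$, then

$$
r_n\ \le\ c_n-\sum_i u_iz_i\ \le\ \sum_i q_i(c_n-z_i)\ \le\ \sum_i q_iv_i. \tag{4.2}
$$

The first inequality is a constraint, the second uses $q\in K_n$ and $z_i\ge0$, and the third uses $c_n-z_i\le r_i\le v_i$. Since also $r_n\le x_n$, (3.1) gives $r_n\le v_n$. By backward induction this holds at every node.

*Step 2 (attainment).* Set $r_n=v_n$ at every node. For each nonterminal $n$ and its children $i$, set

$$
c_n=\max\{v_i:\ q_i>0\},\qquad z_i=(c_n-v_i)^+ .
$$

If $q_i>0$, then $v_i\le c_n$, so $c_n-z_i=v_i$. If $z_i>0$, then $q_i=u_i$: otherwise we could move a little mass to $i$ from a child $j$ with $q_j>0$ and $v_j=c_n>v_i$, staying in $K_n$ and contradicting the minimality of $q$.

So for this choice the last three expressions in (4.2) are equal. By (3.1), their common value is at least $v_n=r_n$, which is the second constraint of (4.1). The other constraints hold because $v_n\le x_n$ and by the definition of $z_i$. ∎

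## 5. Mean-risk optimization.

Proposition 4.1 yields the reformulation in [4, Prop. 5.1].

COROLLARY 5.1 (linear risk constraint). *Under the assumptions of Proposition 4.1, $R_0^{(X)}\ge0$ if and only if the constraints of (4.1) have a solution with $R_0\ge0$. Hence, in any optimization problem over adapted processes $(X)$, these linear constraints can replace $R_0^{(X)}\ge0$ without changing the feasible or the optimal processes.*

*Proof.* By Proposition 4.1, $R_0^{(X)}$ is the largest feasible value of $R_0$. ∎

## 6. General probability spaces.

The conclusion of [4] indicates that the finiteness of $\Omega$ can be dropped. The same is true of the two steps above, at the cost of two standard facts. First, a bounded, closed, convex subset of $L^2$ is weakly compact. Second, every nonempty family of random variables has an essential infimum, which is the infimum of a countable subfamily [5, Appendix]. Our claim of simplicity concerns the finite case only.

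Let $(\Omega,\mathcal F,\mathbb P)$ be arbitrary. The infimum in (2.1) is now the essential infimum under $\mathbb P$. In line with section 2, for bounded $\mathcal F_{t+1}$-measurable $Y$ we take $\mathbb E_{\mathbb Q}[Y|\mathcal F_t]$ to be $\mathbb E[D_{t+1}Y|\mathcal F_t]/D_t$ on $\{D_t>0\}$ and $+\infty$ elsewhere. Since $\mathbb P\in\mathcal P^\alpha$, the risk-adjusted process of a bounded process is bounded.

PROPOSITION 6.1. *With these conventions, Proposition 4.1 holds on every probability space, for bounded adapted $(X)$ and integrable variables in (4.1). The solution with $R_t=R_t^{(X)}$ for all $t$ can be chosen bounded.*

*Proof.* Fix $t<T$ and put $Y=R_{t+1}^{(X)}$. Let $\mathcal K_t$ be the set of $\mathcal F_{t+1}$-measurable $H$ with $0\le H\le1/\alpha$ and $\mathbb E[H|\mathcal F_t]=1$. Each $\mathbb Q\in\mathcal P^\alpha$ gives an element of $\mathcal K_t$, equal to $D_{t+1}/D_t$ on $\{D_t>0\}$ and to $1$ elsewhere. Conversely, each $H\in\mathcal K_t$ is the density of a measure in $\mathcal P^\alpha$ with $D_t=1$. Therefore

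$$
R_t^{(X)}=\min(X_t,M_t),\qquad M_t=\operatorname*{ess\,inf}_{H\in\mathcal K_t}\mathbb E[HY|\mathcal F_t].
$$

By weak compactness, we can fix $H\in\mathcal K_t$ that minimizes $\mathbb E[HY]$. It satisfies $\mathbb E[HY|\mathcal F_t]=M_t$. Otherwise another element of $\mathcal K_t$ would give a smaller conditional expectation on a nonnull event in $\mathcal F_t$, and substituting it for $H$ on that event would lower $\mathbb E[HY]$.

*Step 1 (upper bound).* A feasible solution with $R_{t+1}\le Y$ satisfies

$$
R_t\le Q_t-\tfrac1\alpha\mathbb E[Z_{t+1}|\mathcal F_t]\le\mathbb E[H(Q_t-Z_{t+1})|\mathcal F_t]\le\mathbb E[HY|\mathcal F_t]. \tag{6.1}
$$

Together with $R_t\le X_t$, this gives $R_t\le R_t^{(X)}$. Backward induction from $R_T\le X_T$ proves the bound.

*Step 2 (attainment).* Consider the bounded $\mathcal F_t$-measurable variables that dominate $Y$ on $\{H>0\}$. This family contains $\|Y\|_\infty$, and each member is at least $\mathbb E[HY|\mathcal F_t]$. Its essential infimum $Q_t$, being a countable infimum, is therefore its least member.

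We show that $H=1/\alpha$ on $\{Y<Q_t\}$. For $\varepsilon>0$, put

$$
W=Y-Q_t+\varepsilon,\qquad A=H\,1_{\{W>0\}},\qquad B=(1/\alpha-H)\,1_{\{W<0\}},
$$

and let $a=\mathbb E[A|\mathcal F_t]$ and $b=\mathbb E[B|\mathcal F_t]$. Here $A$ is the mass available for transfer and $B$ is the room to receive it. Since $A=0$ on $\{a=0\}$, the variable $Q_t-\varepsilon1_{\{a=0\}}$ still dominates $Y$ on $\{H>0\}$. The minimality of $Q_t$ gives $a>0$.

Let $H'=H+\alpha(aB-bA)$. As $\alpha a$ and $\alpha b$ lie in $[0,1]$, we have

$$
0\le H-A\le H'\le H+B\le1/\alpha .
$$

Moreover, $\mathbb E[H'-H|\mathcal F_t]=0$. Hence $H'\in\mathcal K_t$, and

$$
0\le\mathbb E[(H'-H)Y]=\mathbb E[(H'-H)W]=-\alpha\,\mathbb E\big[(aB+bA)|W|\big].
$$

This forces $B=0$, that is, $H=1/\alpha$ on $\{Y<Q_t-\varepsilon\}$. Taking $\varepsilon=1/k$ for $k=1,2,\dots$ proves the claim.

For $Z_{t+1}=(Q_t-Y)^+$ we now have $HZ_{t+1}=Z_{t+1}/\alpha$ and $H(Q_t-Z_{t+1})=HY$. So the last three expressions in (6.1) all equal $M_t\ge R_t^{(X)}$. Making this choice for each $t<T$ gives a bounded feasible solution with $R_t=R_t^{(X)}$ for all $t$. ∎

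## 7. Conclusion.

On a finite scenario tree, one worst-case transition vector per node proves both halves of Densing's theorem. Averaging the constraints against it bounds every feasible solution, and the largest value on its support gives a solution that attains the bound. The vector itself never has to be computed. For bounded processes on general spaces, a minimizing conditional density plays the same role.
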